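# Sharp oracle inequalities and uniqueness for stationary points of penalized S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing oracle inequalities for stationary points of redescending regression losses are local. They confine the parameter to a set known to contain the target, and they fix the scale of the noise. We remove these restrictions by minimizing a robust scale of the residuals. For Tukey's biweight and related losses, the squared population scale turns out to be strongly convex on the whole parameter space under every symmetric log-concave law, with a dimension-free constant and without a regression model. After an arbitrarily small averaging of the scale, all stationary points of the unconstrained penalized problem satisfy a sharp oracle inequality. With the sorted $\ell_1$-norm the remainder has the optimal order $s\log(ep/s)/n$, and a small constant fraction of the responses may be adversarial. For sub-Gaussian designs, when a sparse vector is within a constant factor of the best fit, there is exactly one stationary point, the global minimum. The results extend to linear models whose noise has no moments. In the log-concave case with sub-Gaussian design, we also show that the squared objective of the classical S-estimator is strongly convex with high probability once $n\ge Cp$.

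**Keywords:** Busemann's theorem, robust regression, S-estimator, sharp oracle inequality, stationary points.

## 1 Introduction

### 1.1 Background and motivation

A bounded loss allows a regression estimator to ignore gross outliers, but it makes the objective nonconvex. A descent method then returns a stationary point, and one would like this point to be as good as the global minimum.

Elsener and van de Geer [15] gave a framework for proving this. If the population risk is strongly convex on a set $\mathcal C$, and an empirical process is controlled on $\mathcal C$, then stationary points in $\mathcal C$ satisfy an oracle inequality with leading constant one. For robust regression, their set $\mathcal C$ is a small ball around the unknown target, intersected with an $\ell_1$-ball. Some restriction is needed when the scale is fixed. If the signal is large, every residual at $\beta=0$ lies in the flat part of Tukey's loss, so zero is a local minimum of the penalized objective.

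We show that the restriction can be removed by estimating the scale. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^{1\times p}\times\mathbb R$, with $n\ge3$. We observe $(X_i,Y_i')$, where $Y_i'=Y_i$ for all but at most $\alpha n$ indices. All our events hold simultaneously for all such alterations. For a loss $\rho:\mathbb R\to[0,1]$, put

$$
R_n(\beta,\sigma)=\frac1n\sum_{i=1}^n\rho\Big(\frac{Y_i'-X_i\beta}{\sigma}\Big),\qquad
\sigma_{n,\delta}(\beta)=\inf\{\sigma>0:R_n(\beta,\sigma)\le\delta\}.
$$

The S-estimator of Rousseeuw and Yohai [26] minimizes $\sigma_{n,\delta}$. We fix levels $0<a\le b<1$ and consider the average

$$
S_n(\beta)=\frac1{b-a}\int_a^b\sigma_{n,\delta}(\beta)\,d\delta,
$$

with $S_n=\sigma_{n,a}$ if $a=b$. The population versions $R$, $\sigma_\delta$ and $S$ are defined in the same way from the law of $Z_\beta=Y-X\beta$. The risk is $S^2$. For centered Gaussian data it is a constant multiple of the mean squared prediction error.

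Given a norm $\Omega$ and $\lambda>0$, we study the unconstrained problem

$$
\min_{\beta\in\mathbb R^p}\ S_n(\beta)+\lambda\Omega(\beta). \tag{1.1}
$$

If $a<b$, then $S_n$ is Lipschitz (Lemma B.1). We call $\tilde\beta$ *stationary* if $0\in\partial S_n(\tilde\beta)+\lambda\partial\Omega(\tilde\beta)$, where $\partial$ is the Clarke subdifferential. All local minima are stationary.

Suppose that $(X,Y)$ has a symmetric log-concave law. No linear model is assumed. There are three main results.

1. **The risk is strongly convex on all of $\mathbb R^p$**, with a constant that depends only on $\rho$, $a$ and $b$ (Theorem 2.1).

2. **Every stationary point satisfies a sharp oracle inequality.** For the sorted $\ell_1$-norm, a well-conditioned design and any $s$-sparse $\beta^\star$, it reads
$$
S(\tilde\beta)^2\le S(\beta^\star)^2+C\,S(\beta^\star)^2\Big(\frac{s\log(2ep/s)}n+\alpha^2\log^2\frac e\alpha\Big). \tag{1.2}
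$$
It holds with high probability whenever the bracket is below a constant. The tuning parameter depends neither on $s$ nor on the scale of the noise (Corollaries 3.1 and 3.3).

3. **The stationary point is unique**, if in addition the design is sub-Gaussian and $S(\beta^\star)$ is within a constant factor of $\min S$ (Theorem 3.1). Any method that converges to a stationary point then finds the global minimum, from any starting value.

The last two conclusions also hold in linear models with arbitrarily heavy-tailed noise, for oracles $\beta^\star$ near the target.

### 1.2 Related literature

Loh and Wainwright [21] bound the error of stationary points under restricted strong convexity and a side constraint. Loh [20] treats redescending losses near the target and reaches that region with a convex pilot estimator. Convex neighborhoods of the target are also the basis of recent work on robust single-index models [14]. We take the two point margin condition and the form of the empirical process condition from [15].

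The closest global result is that of Mei, Bai and Montanari [22]. They study robust regression with a fixed scale in a correctly specified model, on a ball whose radius enters the constants. They obtain uniqueness in high dimensions by combining sparsity of the stationary points with a restricted Hessian bound, and we use the same strategy. Our results need no ball, estimate the scale, and allow misspecification with leading constant one.

S-estimators and their penalized versions are usually computed from many starting values [10, 27]. Global convergence is known for certain hard thresholding algorithms in the linear model [5]. Convex losses also tolerate corrupted responses in that model [13, 17, 24]. Our contribution therefore concerns the landscape of bounded losses, and we do not claim a faster rate. Penalizing a scale is the idea behind the square root Lasso [3], for which sharp oracle inequalities are given in [28].

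The convexity comes from Busemann's theorem [9] in its log-concave form [1, 6, 11]. Related results state that quantiles [6, 23] and $L_q$ means with $-1<q<1$ [4] of linear forms define norms. The result on quantiles is used in chance-constrained programming [18]. Plain convexity of the scale is a short consequence of these ideas, though we know of no earlier use for S-estimators. Fast rates need strong convexity with a dimension-free constant. This does not follow from Busemann's theorem, and it fails beyond an explicit level.

### 1.3 Organization of the paper

Section 2 gives the conditions and the general theorems. Section 3 applies them to log-concave data, to heavy-tailed linear models, to the sorted $\ell_1$-norm and to the classical S-estimator. Section 4 discusses the limitations. All proofs are in the appendices.

## 2 Sharp oracle inequality

Let $\Sigma=\mathbb EX^TX$ be positive definite and put $\tau(u)=\|\Sigma^{1/2}u\|_2$. Write $\bar\alpha=\alpha\log(e/\alpha)$, with $\bar\alpha=0$ if $\alpha=0$. Dots denote derivatives in $\beta$. The positive constants $c,C$ may change from line to line. They depend only on $\rho,a,b$ and the constants in the conditions in force, and never on $n$ or $p$.

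### 2.1 Conditions on the loss

**Assumption 1.** The loss is $\rho=1-k$, where $k:\mathbb R\to[0,1]$ is even and twice continuously differentiable, $k(0)=1$, and $\{k>0\}=(-x_\rho,x_\rho)$ with $x_\rho\le\infty$. Moreover:

i) $(\log k)''<0$ on $(-x_\rho,x_\rho)$;

ii) $k''$ is Lipschitz and $x^3k''(x)$ is bounded;

iii) $b<\delta_\rho:=1-(2x_\rho)^{-1}\int k$, where $\delta_\rho=1$ if $x_\rho=\infty$.

Assumption 1 is in force throughout. Tukey's biweight has $k(x)=(1-x^2)_+^3$ and $\delta_\rho=19/35$, so all the usual levels $\delta\le1/2$ are allowed. Welsch's loss has $k(x)=e^{-x^2/2}$ and $\delta_\rho=1$.

Put $\psi=\rho'$ and $\varphi(x)=x\psi(x)$. Then $\psi>0$ on $(0,x_\rho)$ and $\psi'(0)>0$. The functions $\rho,\psi,\varphi$ are bounded, and their derivatives are bounded by $C/(1+x^2)$.

### 2.2 Conditions on the risk

Let $D(\beta,\sigma)=\mathbb E\varphi(Z_\beta/\sigma)=-\partial R(\beta,\sigma)/\partial\log\sigma$.

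**Condition 1 (Regularity).** There are $d_0,K>0$ such that, for all $\beta$, $u\ne0$, $x>0$ and $\delta\in[a,b]$,

$$
\mathbb P(Z_\beta=0)=0,\qquad D(\beta,\sigma_\delta(\beta))\ge d_0,\qquad
\mathbb P(|Xu|>x)\le2e^{-x/(K\tau(u))}.
$$

Under Condition 1 we may differentiate $R(\beta,\sigma_\delta(\beta))=\delta$ twice. With $A=Z_\beta/\sigma_\delta$ and $B=Xh+(\dot\sigma_\delta^Th)A$, this gives

$$
\dot\sigma_\delta^Th=-\frac{\mathbb E[\psi(A)Xh]}{\mathbb E\varphi(A)},\qquad
\mathbb E[\psi(A)B]=0,\qquad
h^T\ddot\sigma_\delta h=\frac{\mathbb E[\psi'(A)B^2]}{\sigma_\delta\,\mathbb E\varphi(A)}. \tag{2.1}
$$

Since also $\partial\log\sigma_\delta/\partial\delta=-1/D$, we have

$$
cS\le\sigma_\delta\le CS,\qquad|\dot\sigma_\delta^Th|\le C\tau(h),\qquad
|h^T\ddot\sigma_\delta h|\le C\tau(h)^2/S. \tag{2.2}
$$

**Condition 2 (Two point margin, cf. [15]).** There is $\kappa>0$ such that, for all $\beta_1,\beta_2$ in a convex set $\mathcal C$,

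$$
S(\beta_1)^2-S(\beta_2)^2-2S(\beta_2)\dot S(\beta_2)^T(\beta_1-\beta_2)\ge\kappa\,\tau(\beta_1-\beta_2)^2.
$$

### 2.3 Noise level and effective sparsity

Fix $q\ge\log n$. Let $\zeta_1,\dots,\zeta_n$ be independent random signs, independent of the data, and put $\xi=n^{-1}\sum_i\zeta_iX_i^T$. With $\Omega_*$ the dual norm, the noise level is

$$
\lambda_0=\big(\mathbb E\,\Omega_*(\xi)^q\big)^{1/q}.
$$

It depends only on the design.

**Definition 2.1.** The effective sparsity of $\beta^\star$ is $\Gamma(\beta^\star)^2$, where

$$
\Gamma(\beta^\star)=\sup_{u\ne0}\frac{\big(\Omega(\beta^\star)-\Omega(\beta^\star+u)+\tfrac12\Omega(u)\big)_+}{\tau(u)}.
$$

For the $\ell_1$-norm and an $s$-sparse vector, $\Gamma(\beta^\star)^2\le9s/(4\Lambda_{\min}(\Sigma))$.

### 2.4 Main results

The first theorem establishes the margin condition globally.

**Theorem 2.1.** Suppose that $(X,Y)$ has an even log-concave density on $\mathbb R^{p+1}$. Then $S$ is convex, Condition 1 holds, and

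$$
c\,\Sigma\preceq\nabla^2(S^2)(\beta)\preceq C\,\Sigma\qquad\text{for all }\beta\in\mathbb R^p. \tag{2.3}
$$

In particular, Condition 2 holds with $\mathcal C=\mathbb R^p$. All constants depend only on $\rho,a,b$.

**Remark 1.** The level $\delta_\rho$ is exact. Let $p=1$, let $(X,Y)$ be uniform on $[-1,1]^2$, and let $a=b\ge\delta_\rho$. At $\beta=0$, the variable $A$ is uniform on an interval containing $(-x_\rho,x_\rho)$. Hence $\mathbb E\psi'(A)=0$ and $\dot S(0)=0$, and the Hessian in (2.3) vanishes.

The second theorem does the same for the empirical process. Its bound contains no term in $\Omega(\beta-\beta^\star)^2$. Such a term is the reason for the $\ell_1$-constraint in [15].

**Theorem 2.2.** Suppose that $a<b$ and that Condition 1 holds. For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. For any fixed $\beta^\star$, with probability at least $1-e^{-q}$, all $\beta\in\mathbb R^p$ and all $g\in\partial S_n(\beta)$ satisfy

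$$
\big|(g-\dot S(\beta))^T(\beta-\beta^\star)\big|
\le\lambda_\varepsilon\Omega(\beta-\beta^\star)+\gamma\frac{\tau(\beta-\beta^\star)^2}{S(\beta)}+\lambda_*S(\beta), \tag{2.4}
$$

where $\lambda_\varepsilon=C_\gamma\lambda_0$ and $\lambda_*=C_\gamma(q/n+\bar\alpha^2)$.

The third theorem is deterministic. It is a scale-equivariant form of the argument in [15].

**Theorem 2.3.** Suppose that (2.4) holds and that $\lambda\ge4\lambda_\varepsilon$. Put $r_0=\lambda^2\Gamma(\beta^\star)^2/(2\gamma)+2\lambda_*$. Let $\tilde\beta$ be stationary and let $\Delta=\tilde\beta-\beta^\star$. Then

$$
2S(\tilde\beta)\dot S(\tilde\beta)^T\Delta+\frac\lambda2S(\tilde\beta)\Omega(\Delta)
\le4\gamma\tau(\Delta)^2+r_0S(\tilde\beta)^2. \tag{2.5}
$$

If moreover Condition 2 holds on a set containing $\tilde\beta$ and $\beta^\star$, and if $\gamma\le\kappa/8$ and $r_0\le1/2$, then

$$
S(\tilde\beta)^2+\frac\kappa2\tau(\Delta)^2+\frac\lambda2S(\tilde\beta)\Omega(\Delta)
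\le S(\beta^\star)^2+2r_0S(\beta^\star)^2.
$$

**Remark 2.** In the remainder, $S(\beta^\star)^2$ plays the role of the noise variance. With a random design, the part of the signal that the oracle misses acts as additional noise.

## 3 Applications to specific estimation problems

In Subsections 3.1–3.3 we take $a<b$. For a nonrandom oracle $\beta^\star$ we write

$$
r=\lambda^2\Gamma(\beta^\star)^2+\frac qn+\bar\alpha^2.
$$

### 3.1 Regression without a model

**Assumption 2.** The pair $(X,Y)$ has an even log-concave density.

The regression function may be nonlinear, the errors may depend on $X$, and the minimizer of $S$ may be dense. Theorems 2.1–2.3 immediately give the following result.

**Corollary 3.1.** Suppose that Assumption 2 holds, and let $\beta^\star\in\mathbb R^p$ be arbitrary. If $\lambda\ge C\lambda_0$ and $r\le c$, then with probability at least $1-e^{-q}$ every stationary point of (1.1) satisfies

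$$
S(\tilde\beta)^2+c\,\tau(\tilde\beta-\beta^\star)^2+\frac\lambda2S(\tilde\beta)\Omega(\tilde\beta-\beta^\star)
\le S(\beta^\star)^2+Cr\,S(\beta^\star)^2. \tag{3.1}
$$

The constants depend only on $\rho,a,b$.

**Remark 3.** Symmetry can be obtained by taking differences, as for generalized S-estimators [12]. If $(X,Y)$ has any log-concave density, then the differences of disjoint pairs of observations satisfy Assumption 2. The corollary then applies to the scale of the differenced residuals.

**Remark 4.** For Tukey's loss, rejected leverage points do no harm. Suppose that the covariates of the altered observations are also arbitrary. Then (3.1) still holds at every stationary point for which, for some $\sigma$, we have $R_n(\tilde\beta,\sigma)<a$ and all altered residuals exceed $\sigma$ in absolute value. Indeed, near such a point the objective coincides with the one for the original covariates and very large altered responses.

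### 3.2 Linear models with heavy-tailed noise

**Assumption 3.** We have $Y=X\beta^0+\sigma_0\varepsilon$ with $\sigma_0>0$, and:

i) $\varepsilon$ is independent of $X$ and has a bounded even density $f$ that is strictly decreasing on $(0,\infty)$;

ii) $X$ satisfies the tail bound in Condition 1;

iii) there is $\eta>0$ such that $\mathbb P(|Xu|\ge\eta\tau(u))\ge b+\eta$ for all $u$.

No moment of $\varepsilon$ is required, and the design may be discrete. Constants may now depend on $f,K,\eta$, but not on $\sigma_0$ or $\beta^0$.

**Lemma 3.1.** Under Assumption 3, Condition 1 holds. With $t=\tau(\beta-\beta^0)$, every $\beta\in\mathbb R^p$ satisfies

$$
c(\sigma_0+t)\le S(\beta)\le C(\sigma_0+t),\qquad
S(\beta)\dot S(\beta)^T(\beta-\beta^0)\ge ct^2. \tag{3.2}
$$

Moreover, there is $t_1>0$ such that $\ddot S\succeq c\Sigma/S$ on $\mathcal B=\{\beta:\tau(\beta-\beta^0)\le t_1\sigma_0\}$. In particular, Condition 2 holds on $\mathcal B$.

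By (3.2), the slope of $S$ does not vanish far from the target. This forces every stationary point into $\mathcal B$.

**Corollary 3.2.** Under Assumption 3, the statement of Corollary 3.1 holds for every oracle with $\tau(\beta^\star-\beta^0)\le c\sigma_0$. On the same event, all stationary points of (1.1) lie in $\mathcal B$.

Only the oracle is required to be near $\beta^0$. The estimator is unconstrained.

### 3.3 Robust SLOPE

Let $p\ge n$ and $q=\log(2p)$, and normalize the design so that $\Lambda_{\max}(\Sigma)\le1$. We take the sorted $\ell_1$-norm [7],

$$
\Omega(\beta)=\sum_{j=1}^p\omega_j|\beta|_{(j)},\qquad\omega_j=\sqrt{\log(2p/j)}, \tag{3.3}
$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$.

**Lemma 3.2.** If $q\le n$ and $X$ satisfies the tail bound in Condition 1, then $\lambda_0\le C/\sqrt n$. If $\|\beta^\star\|_0\le s$ with $1\le s\le p$, then $\Gamma(\beta^\star)^2\le\frac94s\log(2ep/s)/\Lambda_{\min}(\Sigma)$.

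Since $q\le s\log(2ep/s)$, we obtain (1.2).

**Corollary 3.3.** Let $\|\beta^\star\|_0\le s$. Suppose that Assumption 2 holds, or that Assumption 3 holds and $\tau(\beta^\star-\beta^0)\le c\sigma_0$. Let $\lambda=L/\sqrt n$ with $L\ge C$, and suppose that

$$
r_1:=\frac{L^2s\log(2ep/s)}{n\Lambda_{\min}(\Sigma)}+\bar\alpha^2\le c.
$$

Then, with probability at least $1-1/p$, every stationary point satisfies (3.1) with $r_1$ in place of $r$.

In a sparse linear model with a well-conditioned design, we may take $\beta^\star=\beta^0$, which minimizes $S$. For constant $L$ this gives

$$
\|\tilde\beta-\beta^0\|_2^2\lesssim\sigma_0^2\Big(\frac{s\log(2ep/s)}n+\alpha^2\log^2\frac e\alpha\Big).
$$

The first term is minimax optimal already for Gaussian noise [2, 25]. The second is optimal up to the logarithmic factor [16].

We now turn to uniqueness. Call the design *sub-Gaussian* if $\mathbb E\exp\{(Xu)^2/(K^2\tau(u)^2)\}\le2$ for all $u\ne0$.

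**Theorem 3.1.** In the setting of Corollary 3.3, let the design be sub-Gaussian. Under Assumption 2, suppose also that $S(\beta^\star)\le K\min S$. If $L\ge C$ and $r_1\le c$, then with probability at least $1-1/p-Ce^{-cn}$ the problem (1.1) has exactly one stationary point in $\mathbb R^p$. This point is the global minimizer.

No incoherence condition and no lower bound on the nonzero coefficients is needed.

### 3.4 The classical S-estimator

In moderate dimension, neither the penalty nor the averaging is needed.

**Theorem 3.2.** Let $a\le b$. Suppose that Assumption 2 holds, that the design is sub-Gaussian, and that $n\ge Cp$ and $\alpha\le c$. With probability at least $1-Ce^{-cn}$, the function $S_n^2$ is twice continuously differentiable and

$$
c\,\Sigma\preceq\nabla^2(S_n^2)(\beta)\preceq C\,\Sigma\qquad\text{for all }\beta\in\mathbb R^p.
$$

This includes the biweight S-estimator with $a=b=1/2$. On this event, gradient descent on the squared scale, with a suitable constant step, converges geometrically to the global minimizer from any starting value.

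In high dimension the averaging cannot be omitted.

**Proposition 3.1.** Let $\rho$ be Tukey's loss and let $a=b=\delta$. Let $p=2n$ and $Y=X\beta^0+\varepsilon$, with $X$ and $\varepsilon$ independent and standard Gaussian. Take the norm (3.3) and $0<\lambda\le1/6$. With probability tending to one, (1.1) has at least $\binom n{\lfloor\delta n\rfloor}$ local minima, each at Euclidean distance at least $c$ from $\beta^0$.

Thus, for a sufficiently sparse target, a single level gives exponentially many inconsistent local minima. Averaging over any fixed interval of levels, with $\lambda$ chosen as in Theorem 3.1, leaves one stationary point.

## 4 Discussion

In [15], robust regression belongs to the class of problems whose risk is convex only near the target. Measured through the scale, and under log-concavity, it belongs to the class whose risk is convex everywhere. This leads to sharp oracle inequalities without a pilot estimator or a side constraint. Under the conditions of Theorem 3.1, it also removes the distinction between stationary points and the global minimum.

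The results have four limitations.

- Some constants come from compactness arguments and are not explicit. These include the lower bound on $\lambda/\lambda_0$.
- The fraction $\alpha$ must be below a constant. We make no claim about the landscape near the breakdown point.
- Outliers in the covariates are covered only as in Remark 4.
- Unbounded nonconvex losses, such as the Cauchy loss, are not covered.

## Appendix A. Proof of Theorem 2.1

We use the following standard facts [8]. Log-concave laws are closed under linear maps, products and weak limits. A log-concave law that is not carried by a hyperplane has a log-concave density, and this density decays exponentially. A symmetric log-concave real variable with standard deviation $v>0$ has density at most $1/v$ and tails at most $2e^{-cx/v}$, where $c$ is absolute.

**Busemann's theorem** ([9]; in this form [1, 6, 11]). *If $F$ is an even log-concave probability density on $\mathbb R^d$, $d\ge2$, then $v\mapsto\|v\|_2/\int_{v^\perp}F$, extended by zero at the origin, is a norm.*

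If $W$ has density $F$, this norm is the reciprocal of the density of $v^TW$ at zero.

**Lemma A.1.** Let $W$ have an even log-concave density. Let $g$ be an even log-concave function on $\mathbb R$ with $0<\int g<\infty$. Then $v\mapsto1/\mathbb Eg(v^TW)$ is convex.

*Proof.* Let $U$ be independent of $W$, with density $g/\int g$. The density of $v^TW+U$ at zero is $\mathbb Eg(v^TW)/\int g$. Apply Busemann's theorem to $(W,U)$ at the vectors $(v,1)$. ∎

For an even log-concave density $F$ on $\mathbb R^2$, put $\mu_j(x)=\int y^jF(x,y)\,dy$. These functions are continuous in the interior of $\{\mu_0>0\}$. This follows by dominated convergence, since a vertical line through the interior of the support of $F$ meets its boundary at most twice.

**Lemma A.2.** Suppose that $x_0>0$, $\mu_0(x_0)>0$ and $\mu_1(x_0)=0$. Then $\mu_2(0)\ge\mu_2(x_0)$. If equality holds, then $F(x,y)\le F(0,y)$ for all $x$ and almost all $y$.

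*Proof.* We adapt the transport proof of Busemann's theorem; see [4] for related inequalities on moments of sections. Put $g_\pm(y)=F(x_0,\pm y)$ for $y>0$. Both integrals $\int_0^\infty yg_\pm(y)\,dy$ have the same value $H>0$. For $t\in(0,H)$, define $u_\pm(t)$ by $\int_0^{u_\pm(t)}yg_\pm(y)\,dy=t$. Each $g_\pm$ is positive and continuous on an interval starting at zero and vanishes beyond it. Hence $u_\pm'=1/(u_\pm g_\pm(u_\pm))$.

Let $z=(u_++u_-)/2$. The point $(0,z)$ is the midpoint of $(x_0,u_+)$ and $(-x_0,u_-)$. Evenness, log-concavity and the arithmetic-geometric mean inequality give

$$
F(0,z)\ge\sqrt{g_+(u_+)g_-(u_-)},\qquad z'\ge\big(u_+u_-\,g_+(u_+)g_-(u_-)\big)^{-1/2}.
$$

Therefore

$$
\mu_2(0)\ge2\int_0^Hz^2F(0,z)z'\,dt\ge2\int_0^H\frac{z^2}{\sqrt{u_+u_-}}\,dt
\ge\int_0^H(u_++u_-)\,dt=\mu_2(x_0).
$$

Suppose that equality holds. Then $u_+=u_-$, so $F(x_0,\cdot)$ is even and $F(0,\cdot)\ge F(x_0,\cdot)$ almost everywhere. Equality of the second moments now gives $F(-x_0,y)=F(0,y)=F(x_0,y)$ for almost all $y$.

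A concave function that takes the same finite value at three points is maximal there. Applied to $\log F(\cdot,y)$, this proves the claim where $F(0,y)>0$. Applied to the upper boundary of the support of $F$, if it is finite, it shows by symmetry that $F(\cdot,y)=0$ for $y$ outside the support of $F(0,\cdot)$. ∎

**Lemma A.3.** Let $(A,B)$ have a symmetric log-concave law, with $\mathbb E\rho(A)\in[a,b]$ and $\mathbb E[\psi(A)B]=0$. Then

$$
c\le\mathbb EA^2\le C,\qquad\mathbb E\varphi(A)\ge c,\qquad\mathbb E[\psi'(A)B^2]\ge c\,\mathbb EB^2.
$$

*Proof.* We have $a\le\mathbb E\rho(A)\le C\,\mathbb EA^2$ and $1-b\le\mathbb Ek(A)\le(\mathbb EA^2)^{-1/2}\int k$. This proves the first claim. The possible laws of $A$ thus form a weakly compact set. Each has a density that is positive near zero, so $\mathbb E\varphi(A)>0$. The second claim follows.

For the third claim we may assume that $\mathbb EB^2=1$. The admissible laws of $(A,B)$ have uniformly exponential tails. They therefore form a weakly compact set, on which $\mathbb E[\psi'(A)B^2]$ is continuous. It suffices to prove strict positivity for each such law.

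If $B=\theta A$, then $0=\mathbb E[\psi(A)B]=\theta\,\mathbb E\varphi(A)$, which contradicts $\mathbb EB^2=1$. So $(A,B)$ has an even log-concave density $F$.

Let $g$ be as in Lemma A.1, with two bounded continuous derivatives. The second derivative of $t\mapsto1/\mathbb Eg(A+tB)$ at zero is nonnegative. This means that

$$
2\Big(\int g'\mu_1\Big)^2-\int g\mu_0\int g''\mu_2\ge0. \tag{A.1}
$$

For $g=k$ the first term vanishes, so $\mathbb E[\psi'(A)B^2]=-\int k''\mu_2\ge0$. Suppose, for a contradiction, that this quantity is zero.

Let $w$ be smooth and even, with compact support in $(-x_\rho,x_\rho)$. By Assumption 1 i), $k+tw$ is log-concave for small $|t|$. For $g=k+tw$, inequality (A.1) reads

$$
-t\int k\mu_0\int w''\mu_2+O(t^2)\ge0.
$$

Hence $\int w''\mu_2=0$. The same holds for odd $w$, because $\mu_2$ is even. So $\mu_2$ is almost everywhere affine, and therefore constant, on $(-x_\rho,x_\rho)$. The constant is positive, since $\mu_2>0$ near zero. If $x_\rho=\infty$, this contradicts $\int\mu_2=1$.

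Let $x_\rho<\infty$. Then $(-x_\rho,x_\rho)$ lies in the interior of $\{\mu_0>0\}$, so the $\mu_j$ are continuous there. Since $\int_0^{x_\rho}\psi\mu_1=0$ and $\psi>0$ on $(0,x_\rho)$, there is $x_0\in(0,x_\rho)$ with $\mu_1(x_0)=0$. The equality case of Lemma A.2 gives $F(x,\cdot)\le F(0,\cdot)$. As $\mu_2$ is constant, $F(x,\cdot)=F(0,\cdot)$ almost everywhere for each $|x|<x_\rho$.

Thus $\mu_0$ is constant on $(-x_\rho,x_\rho)$, with value at most $1/(2x_\rho)$. It follows that $\mathbb Ek(A)\le1-\delta_\rho<1-b$, a contradiction. ∎

*Proof of Theorem 2.1.* Let $N(v)$ be the population scale of $(X,Y)v$ at level $\delta$. The function $N$ is positively homogeneous, and its sublevel set $\{N\le1\}=\{v:\mathbb Ek((X,Y)v)\ge1-\delta\}$ is convex by Lemma A.1. So $N$ is convex, and hence so are $\sigma_\delta$ and $S$.

Lemma A.3 with $B=0$, together with the tail bound for log-concave variables, gives Condition 1. It also shows that $\sigma_\delta$, $S$ and $\|Z_\beta\|_{L_2}$ are of the same order.

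Write $B_\delta$ for the variable $B$ in (2.1), and let a bar denote the average over $\delta\in[a,b]$. By (2.1) and Lemma A.3,

$$
S\,h^T\ddot Sh\ge c\,\overline{\mathbb EB_\delta^2}. \tag{A.2}
$$

Averaging the identity $\sigma_\delta Xh=\sigma_\delta B_\delta-(\dot\sigma_\delta^Th)Z_\beta$ gives $S\,Xh=\overline{\sigma_\delta B_\delta}-(\dot S^Th)Z_\beta$. Consequently,

$$
\tau(h)^2\le C\,\overline{\mathbb EB_\delta^2}+C(\dot S^Th)^2
\le C\big(S\,h^T\ddot Sh+(\dot S^Th)^2\big)=\tfrac C2\,h^T\nabla^2(S^2)h.
$$

The upper bound in (2.3) follows from (2.2). ∎

## Appendix B. Proof of Theorem 2.2

Let $P_n$ be the empirical measure of the unaltered sample, let $P$ be the law of $(X,Y)$, and put $Z^\star=Y-X\beta^\star$.

**Lemma B.1.** If $a<b$, then $|S_n(\beta)-S_n(\beta')|\le C\,P_n|X(\beta-\beta')|$. Hence $|g^Th|\le C\,P_n|Xh|$ for all $g\in\partial S_n(\beta)$.

*Proof.* Let $H$ be the distribution function of the uniform law on $[a,b]$. By Fubini's theorem, $S_n(\beta)=\int_0^\infty H(R_n(\beta,\sigma))\,d\sigma$. The function $H$ is Lipschitz. Since $\rho$ is monotone in $|x|$,

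$$
\int_0^\infty|\rho(z/\sigma)-\rho(z'/\sigma)|\,d\sigma=\big||z|-|z'|\big|\int_0^\infty\rho(1/\sigma)\,d\sigma.
$$

The last integral is finite, because $\rho(x)\le\min(1,Cx^2)$. ∎

**Lemma B.2.** Suppose that $G(y,0)=0$ and $|G(y,x)-G(y',x')|\le|x-x'|+|\arctan y-\arctan y'|$. Then, for $v\ge1/n$ and an absolute constant $C$,

$$
\Big\|\sup_{\theta>0,\ \lambda_0\Omega(u)\le v}\big|(P_n-P)G(\theta Z^\star,Xu)\big|\Big\|_{L_q}\le Cv.
$$

*Proof.* Symmetrize, at the cost of a factor 2, and condition on the data. The function $\theta\mapsto P_n|\arctan(\theta Z^\star)|$ is nondecreasing and bounded by $\pi/2$. Its increments are the $L_1(P_n)$-distances between the functions $\arctan(\theta Z^\star)$. We may therefore restrict $\theta$ to at most $2n$ values, with an error of at most $1/n$.

For each of these values, the contraction principle [19, Theorem 4.12] gives

$$
\mathbb E_\zeta\sup_{\lambda_0\Omega(u)\le v}\Big|\frac1n\sum_i\zeta_iG(\theta Z_i^\star,X_iu)\Big|^q
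\le\mathbb E_\zeta\big(2v\,\Omega_*(\xi)/\lambda_0\big)^q.
$$

Sum over $\theta$, take expectations, and use $(2n)^{1/q}\le2e$. ∎

**Lemma B.3.** Fix $M\ge1$. With probability at least $1-e^{-q}$, both of the following statements hold. The constant $C$ does not depend on $M$.

i) For $\pi\in\{\alpha,1\}$, all $u$ and all index sets with $|I|\le\pi n$,
$$
\frac1n\sum_{i\in I}|X_iu|\le C\big(\pi\log(e/\pi)\,\tau(u)+\lambda_0\Omega(u)\big).
$$

ii) Let $G(y,x)$ be one of $\rho(y-x)$, $\varphi(y-x)$ and $x\psi(y-x)$. For all $\theta>0$ and all $u$ with $\lambda_0\Omega(u)\le1$,
$$
|(P_n-P)G(\theta Z^\star,Xu)|\le C_M\Big(\lambda_0\Omega(u)+\frac1n\Big)+C\frac{\tau(u)^2}M+C\sqrt{\frac qn}.
$$
For the third function, the last term is absent.

*Proof.* We apply Lemma B.2 to $O(\log n)$ pairs $(G,v)$. Since $q\ge\log n$, Markov's inequality shows that all the corresponding suprema are at most $Cv$ with probability at least $1-e^{-q}/2$.

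i) The case $\pi=0$ is trivial. By homogeneity, assume that $\pi\log(e/\pi)\tau(u)+\lambda_0\Omega(u)=1$. We have

$$
\frac1n\sum_{i\in I}|X_iu|\le K+P_n(|Xu|-K/\pi)_+.
$$

The tail bound gives $P(|Xu|-K/\pi)_+\le2K\tau(u)e^{-1/(\pi\tau(u))}\le K$. Lemma B.2 with $v=1$ bounds the deviation by $C$.

ii) Let $\chi$ equal 1 on $[-M,M]$, vanish outside $[-2M,2M]$, and be linear in between. Put $\Phi(x)=(|x|-M)_+$. For each of the three functions,

$$
|G(y,x)|(1-\chi(x))\le C\Phi(x),\qquad P\Phi(Xu)\le\tau(u)^2/(4M).
$$

The derivatives of $\rho,\varphi,\psi$ at $y-x$ are bounded by $C_M/(1+y^2)$ when $|x|\le2M$. So $G(y,x)\chi(x)-G(y,0)$, divided by a constant $C_M$, satisfies the hypotheses of Lemma B.2. The function $\Phi$ satisfies them as well. Apply the lemma to these functions with $v=2^j/n$, $0\le j\le\lceil\log_2n\rceil$. This gives the first two terms.

It remains to bound $(P_n-P)G(\theta Z^\star,0)$. This term vanishes for the third function. The functions $\rho$ and $\varphi$ have bounded variation. The Dvoretzky–Kiefer–Wolfowitz inequality for $Z^\star$ therefore bounds the term by $C\sqrt{q/n}$, uniformly in $\theta$, with probability at least $1-e^{-q}/2$. ∎

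*Proof of Theorem 2.2.* We work on the event of Lemma B.3, with $M$ chosen below. Write $\Delta=\beta-\beta^\star$, $S=S(\beta)$ and

$$
T=\frac{\tau(\Delta)}S,\qquad V=\frac{\lambda_0\Omega(\Delta)}S,\qquad
\nu=\sqrt{\frac qn}+\bar\alpha,\qquad Q=\frac{|(g-\dot S(\beta))^T\Delta|}S.
$$

We must show that $Q\le\gamma T^2+C_\gamma(V+\nu^2)$.

Lemma B.1, Lemma B.3 i) and (2.2) give $Q\le C_0(T+V)$. This suffices if $T\ge T_0:=C_0/\gamma$. For any constant $\eta_1>0$, it also suffices if $T\le T_0$ and $\max(V,\nu)\ge\eta_1$. So assume that $T\le T_0$ and $V,\nu\le\eta_1$.

Fix $\delta\in[a,b]$ and put $\sigma=\sigma_\delta(\beta)$. Let $\Psi(\sigma')=\mathbb E[\psi(Z_\beta/\sigma')X\Delta]$. Let $\Psi_n$ and $D_n$ be the versions of $\Psi$ and $D$ for the observed sample. We suppress the argument $\beta$.

For $\sigma'\in[\sigma/2,2\sigma]$, apply Lemma B.3 ii) with $\theta=1/\sigma'$ and $u=\Delta/\sigma'$. The altered responses change $R_n$ and $D_n$ by at most $C\alpha$, and part i) bounds their effect on $\Psi_n$. Thus, at every such $\sigma'$,

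$$
|R_n-R|+|D_n-D|\le E_1:=C_M(V+\nu)+CT^2/M,
$$

$$
|\Psi_n-\Psi|/S\le E_2:=C_M(V+\nu^2)+CT^2/M+C\nu T.
$$

By taking first $M$ large and then $\eta_1$ small, we can make $E_1$ smaller than any given constant.

The function $D$ is Lipschitz in $\log\sigma'$, so $D\ge d_0/2$ on an interval of constant length around $\log\sigma$. Since $\partial R/\partial\log\sigma'=-D$, we get $|\log(\sigma_{n,\delta}/\sigma)|\le CE_1$. As $x\psi'(x)$ is bounded, it follows that

$$
|D_n(\sigma_{n,\delta})-D(\sigma)|\le CE_1,\qquad
|\Psi_n(\sigma_{n,\delta})-\Psi(\sigma)|\le S(E_2+CTE_1).
$$

In particular, $D_n(\sigma_{n,\delta})\ge d_0/2$ for all $\delta\in[a,b]$. By the implicit function theorem, $S_n$ is continuously differentiable near $\beta$, and $g^T\Delta$ is the average of $-\Psi_n(\sigma_{n,\delta})/D_n(\sigma_{n,\delta})$. Likewise, $\dot S^T\Delta$ is the average of $-\Psi(\sigma_\delta)/D(\sigma_\delta)$. Since $|\Psi|\le CST$,

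$$
Q\le C(E_2+TE_1)\le C(1+T_0)\frac{T^2}M+C_M(1+T_0)(V+\nu T+\nu^2).
$$

Choose $M$ so that also $C(1+T_0)/M\le\gamma/2$. Young's inequality, applied to the term $\nu T$, completes the proof. ∎

## Appendix C. Proof of Theorem 2.3

Write $S=S(\tilde\beta)$. By stationarity, $g=-\lambda z$ for some $g\in\partial S_n(\tilde\beta)$ and $z\in\partial\Omega(\tilde\beta)$. Convexity of $\Omega$ and Definition 2.1 give

$$
g^T\Delta\le\lambda\Omega(\beta^\star)-\lambda\Omega(\tilde\beta)\le\lambda\Gamma(\beta^\star)\tau(\Delta)-\tfrac\lambda2\Omega(\Delta).
$$

Together with (2.4), this yields

$$
\dot S(\tilde\beta)^T\Delta+\tfrac\lambda4\Omega(\Delta)\le\lambda\Gamma(\beta^\star)\tau(\Delta)+\gamma\tau(\Delta)^2/S+\lambda_*S.
$$

Multiply by $2S$ and use $2S\lambda\Gamma\tau\le2\gamma\tau^2+\lambda^2\Gamma^2S^2/(2\gamma)$. This proves (2.5).

Condition 2 gives $2S\dot S(\tilde\beta)^T\Delta\ge S^2-S(\beta^\star)^2+\kappa\tau(\Delta)^2$. Since $4\gamma\le\kappa/2$,

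$$
(1-r_0)S^2+\tfrac\kappa2\tau(\Delta)^2+\tfrac\lambda2S\,\Omega(\Delta)\le S(\beta^\star)^2.
$$

In particular $S^2\le2S(\beta^\star)^2$, and the second claim follows. ∎

## Appendix D. Proofs of the results in Section 3

### D.1 Proofs for Subsection 3.2

By equivariance we may take $\sigma_0=1$.

*Proof of Lemma 3.1.* Put $U=X(\beta^0-\beta)$, so that $Z_\beta=U+\varepsilon$.

*Step 1: regularity.* There is $c>0$ such that

$$
\mathbb P\big(|Z_\beta|\ge c(1+t)\big)\ge b+\eta/2. \tag{D.1}
$$

For large $t$, this follows from Assumption 3 iii) and $\mathbb P(|\varepsilon|\ge\eta t/2)\le\eta/2$. For bounded $t$, it follows from the boundedness of $f$. The family $Z_\beta/(1+t)$ is also uniformly tight. Hence $\sigma_\delta(\beta)$ is of order $1+t$.

Let $\vartheta=b/(b+\eta/4)<1$. By Markov's inequality, $\mathbb P(\rho(Z_\beta/\sigma_\delta)>\vartheta)\le b+\eta/4$. Together with (D.1), this shows that $|Z_\beta|/\sigma_\delta$ lies in a fixed compact subset of $(0,x_\rho)$ with probability at least $\eta/4$. So Condition 1 holds.

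*Step 2: the slope.* For $\theta\ge0$, define the continuous functions

$$
\bar\rho(x,\theta)=\mathbb E\rho(x+\theta\varepsilon),\qquad H(x,\theta)=\int_0^1\mathbb E\psi'(vx+\theta\varepsilon)\,dv.
$$

By symmetry of the noise, $\mathbb E\psi(x+\theta\varepsilon)=xH(x,\theta)$.

Let $\theta>0$. The law of $\theta\varepsilon$ is a mixture of uniform laws on intervals $[-y,y]$, and the mixing measure charges every open subinterval of $(0,\infty)$. For one such uniform law, the expectation of $\psi(x+\cdot)$ is $(\rho(x+y)-\rho(x-y))/(2y)$. For $x>0$, this is nonnegative, and it is positive when $y$ is near $x$. The expectation of $\psi'$ is $\psi(y)/y$, which is nonnegative, and positive for small $y$. Thus $H(x,\theta)>0$ for all $x$. We also have $H(x,0)>0$ for $|x|<x_\rho$.

Let $\theta_0$ be a uniform upper bound for $1/\sigma_\delta$. The set $\mathcal K=\{(x,\theta):0\le\theta\le\theta_0,\ \bar\rho(x,\theta)\le\vartheta\}$ is compact, and so $H\ge c$ on $\mathcal K$.

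Take $\theta=1/\sigma_\delta$. Then $\mathbb E\bar\rho(\theta U,\theta)=\delta$. By Markov's inequality and Assumption 3 iii), we have both $(\theta U,\theta)\in\mathcal K$ and $|U|\ge\eta t$ with probability at least $3\eta/4$. Now (2.1) gives

$$
\dot\sigma_\delta^T(\beta-\beta^0)=\frac{\theta\,\mathbb E[H(\theta U,\theta)U^2]}{D(\beta,\sigma_\delta)}\ge\frac{ct^2}{1+t}.
$$

Averaging over $\delta$ proves (3.2).

*Step 3: local curvature.* Let $t\le1$. Since $\mathbb E\psi(\theta\varepsilon)=0$ and $\psi$ is Lipschitz, $|\dot\sigma_\delta^Th|\le Ct\,\tau(h)$. The function $\psi'$ is Lipschitz, $x\psi'(x)$ and $x^2\psi'(x)$ are bounded, and $\mathbb E[|U|(Xh)^2]\le Ct\,\tau(h)^2$. Hence, in the notation of (2.1),

$$
\mathbb E[\psi'(A)B^2]\ge\big(H(0,\theta)-Ct\big)\tau(h)^2.
$$

Since $H(0,\cdot)\ge c$ on $[0,\theta_0]$, the last claim follows for small $t_1$. ∎

*Proof of Corollary 3.2.* Let $t=\tau(\tilde\beta-\beta^0)$ and $t^\star=\tau(\beta^\star-\beta^0)\le1$. On the event of Theorem 2.2, the inequalities (2.5), (3.2) and (2.2) give

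$$
c_1t^2\le Ct^\star(1+t)+8\gamma(t^2+t^{\star2})+C_\gamma r(1+t)^2,
$$

where $c_1$ does not depend on $\gamma$. Choose $\gamma\le\min(c_1/16,\kappa/8)$. Then $t^2/(1+t)^2\le C(t^\star+r)$. If $t^\star$ and $r$ are small enough, both $\tilde\beta$ and $\beta^\star$ lie in $\mathcal B$, and the second part of Theorem 2.3 applies. ∎

### D.2 Proofs for Subsection 3.3

*Proof of Lemma 3.2.* We have $\Omega_*(\xi)\le\max_j|\xi|_{(j)}/\omega_j$. Fix $j$ and let $\ell=\lceil q/\omega_j^2\rceil$. Since $\omega_j^2\le q\le j\omega_j^2$, we have $\ell\le j$ and $q\le\ell\omega_j^2\le2q$. Summing over the vectors $v\in\{0,\pm1\}^p$ with $\ell$ nonzero entries,

$$
\binom j\ell\big(\ell\,|\xi|_{(j)}\big)^q\le\sum_v|\xi^Tv|^q.
$$

The number of these vectors, divided by $\binom j\ell$, is at most $(2ep/j)^\ell\le e^{6q}$. Since $q\le n$, Bernstein's inequality gives $\|\xi^Tv\|_{L_q}\le C\sqrt{\ell q/n}$. Therefore

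$$
\big\||\xi|_{(j)}\big\|_{L_q}\le C\sqrt{q/(n\ell)}\le C\omega_j/\sqrt n.
$$

The maximum over $j$ costs a factor $p^{1/q}\le e$.

By [2, Lemma A.1], an $s$-sparse vector $\beta^\star$ satisfies

$$
\Omega(\beta^\star)-\Omega(\beta^\star+u)+\tfrac12\Omega(u)\le\tfrac32\Big(\sum_{j\le s}\omega_j^2\Big)^{1/2}\|u\|_2.
$$

Finally, $\sum_{j\le s}\omega_j^2\le s\log(2ep/s)$. ∎

**Lemma D.1.** Let $a\le b$. Suppose that Condition 1 holds and that the design is sub-Gaussian. For each $\gamma>0$ there is $c_\gamma>0$ with the following property. If $1\le m\le p$, $m\log(ep/m)\le c_\gamma n$ and $\alpha\le c_\gamma$, then with probability at least $1-Ce^{-c_\gamma n}$, for all $m$-sparse $\beta$ and $h$, the function $S_n$ is twice continuously differentiable near $\beta$ and

$$
|S_n-S|\le\gamma S,\qquad|(\dot S_n-\dot S)^Th|\le\gamma\tau(h),\qquad|h^T(\ddot S_n-\ddot S)h|\le\gamma\tau(h)^2/S.
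$$

*Proof.* Let $\tau(h)=1$. The scale equation and (2.1) involve only expectations of functions

$$
F(Z_\beta/\sigma)(Xh)^j,\qquad j\in\{0,1,2\},\quad F\in\{\rho,\ \psi,\ \varphi,\ \psi',\ x\psi',\ x^2\psi'\}. \tag{D.2}
$$

We show that, for small $c_\gamma$, the observed averages of these functions are uniformly within any prescribed constant of their expectations.

First, consider the sets $\{Z_\beta\in I_1,\ Xh\in I_2\}$, where $I_1,I_2$ are intervals. Their growth function is at most $[\binom pm(en/(m+2))^{m+2}]^4$. Its logarithm is an arbitrarily small multiple of $n$ when $c_\gamma$ is small. By the Vapnik–Chervonenkis inequality, $P_n-P$ is uniformly below any prescribed constant on these sets, outside an event of exponentially small probability.

Second, for fixed $\pi\in(0,1)$, with probability at least $1-e^{-\pi n}$,

$$
\sup_h\max_{|I|\le\pi n}\frac1n\sum_{i\in I}(X_ih)^2\le C\Big(\pi\log\frac e\pi+\frac{m\log(ep/m)}n\Big). \tag{D.3}
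$$

To see this, use $\mathbb E\exp\{\sum_{i\in I}(X_ih)^2/K^2\}\le2^{|I|}$. Then take a union bound over at most $(e/\pi)^{\pi n}$ sets $I$, and over $1/2$-nets in the norm $\tau$, which have at most $5^m$ points on each of the $\binom pm$ supports.

Each $F$ in (D.2) is continuous and has limits at $\pm\infty$. So $F$ and $x^j\mathbf 1\{|x|\le M\}$ are uniform limits of step functions, and the first estimate controls (D.2) on $\{|Xh|\le M\}$. It also shows that at most $2n/M^2$ observations have $|X_ih|>M$. By (D.3) and the Cauchy–Schwarz inequality, these observations and the altered ones contribute arbitrarily little when $M$ is large and $c_\gamma$ is small. The population tail is small as well. This proves the uniform approximation.

As in the proof of Theorem 2.2, it follows that $\sigma_{n,\delta}/\sigma_\delta$ is uniformly close to one and that $D_n(\beta,\sigma_{n,\delta})\ge d_0/2$. The implicit function theorem gives the sample version of (2.1). Each $F$ satisfies $\sup_x|F(vx)-F(x)|\to0$ as $v\to1$. So every term in the sample version of (2.1) is close to its population counterpart. Averaging over $\delta$ completes the proof. ∎

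*Proof of Theorem 3.1.* We work on the event of Lemma B.3, on which the conclusion of Corollary 3.3 holds.

*Step 1: all stationary points lie in a convex set on which $\ddot S\succeq c_2\Sigma/S$.* Under Assumption 3, the set is $\mathcal B$. Under Assumption 2, take $\{\beta:S(\beta)\le2K\min S\}$. This set is convex by Theorem 2.1, and it contains all stationary points by (3.1).

To check the curvature there, put $\theta=\dot\sigma_\delta^Th$. If $\theta\ne0$, then $B_\delta=(\theta/\sigma_\delta)Z_{\beta'}$ with $\beta'=\beta-\sigma_\delta h/\theta$. Hence

$$
\|B_\delta\|_{L_2}\ge c|\theta|\,\frac{\min S}{S(\beta)}\ge c|\theta|.
$$

Since $\tau(h)\le\|B_\delta\|_{L_2}+C|\theta|$, we get $\|B_\delta\|_{L_2}\ge c\tau(h)$. Now apply (A.2).

*Step 2: all stationary points are sparse.* Let $\tilde\beta$ be stationary with $\ell\ge1$ nonzero entries, and let $h=\operatorname{sign}(\tilde\beta)$. For small $v>0$ we have $\Omega(\tilde\beta-vh)=\Omega(\tilde\beta)-v\Omega(h)$. Hence $z^Th\ge\Omega(h)$ for all $z\in\partial\Omega(\tilde\beta)$. Stationarity, Lemma B.1 and Lemma B.3 i) give

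$$
\lambda\Omega(h)\le C\big(\sqrt\ell+\lambda_0\Omega(h)\big).
$$

Since $\Omega(h)\ge\ell\omega_\ell$, it follows for large $L$ that $\ell\log(ep/\ell)\le Cn/L^2$.

*Step 3: uniqueness.* Apply Lemma D.1 with $\gamma=c_2/2$ and the largest admissible $m$. Suppose that $\beta_1\ne\beta_2$ are stationary. For large $L$, Step 2 shows that the union of their supports has at most $m$ elements. By Step 1 and Lemma D.1, $S_n$ has a positive second derivative along the segment between them. Thus

$$
(\dot S_n(\beta_1)-\dot S_n(\beta_2))^T(\beta_1-\beta_2)>0.
$$

But $-\dot S_n(\beta_i)\in\lambda\partial\Omega(\beta_i)$ for $i=1,2$, so monotonicity of $\partial\Omega$ makes this quantity nonpositive. Hence there is at most one stationary point.

The objective is continuous and coercive. It therefore has a global minimizer, and this minimizer is stationary. ∎

### D.3 Proofs for Subsection 3.4

*Proof of Theorem 3.2.* We have $\nabla^2(S_n^2)=2\dot S_n\dot S_n^T+2S_n\ddot S_n$. Lemma D.1 with $m=p$ and $\gamma\le1$, together with (2.2), gives

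$$
|h^T\nabla^2(S_n^2-S^2)(\beta)h|\le C\gamma\tau(h)^2\qquad\text{for all }\beta,h.
$$

Choose $\gamma$ small and use (2.3). ∎

*Proof of Proposition 3.1.* Let $j=\lfloor\delta n\rfloor$. For each index set $J$ of size $n-j$, let $\beta_J$ minimize $\Omega$ subject to $X_J\beta=Y_J$. We choose $\beta_J$ as a function of the observations in $J$ alone. Almost surely, the other $j$ residuals at $\beta_J$ are nonzero. So the points $\beta_J$ are distinct. Also $\sigma_{n,\delta}(\beta_J)=0$.

With probability tending to one, all $n$ singular values of the design matrix lie in $[\sqrt p/4,3\sqrt n]$, and $\|\varepsilon_J\|_2\ge c\sqrt n$ for every $J$. Since $X_J(\beta_J-\beta^0)=\varepsilon_J$, this gives $\|\beta_J-\beta^0\|_2\ge c/3$.

Let $\beta$ be so close to $\beta_J$ that $v:=\|Y_J-X_J\beta\|_2$ is smaller than every absolute residual outside $J$. Tukey's loss satisfies $\rho(x)\ge\min(x^2,1)$. For $\sigma<v$ we therefore have $nR_n(\beta,\sigma)\ge j+1>\delta n$. Hence $\sigma_{n,\delta}(\beta)\ge v$.

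There is a vector $h$ with $X_J(\beta+h)=Y_J$ and $\|h\|_2\le4v/\sqrt p$. It satisfies $\Omega(h)\le\sqrt{p\log(2e)}\,\|h\|_2\le6v$. Thus $\Omega(\beta_J)\le\Omega(\beta)+6v$, and

$$
\sigma_{n,\delta}(\beta)+\lambda\Omega(\beta)\ge(1-6\lambda)v+\lambda\Omega(\beta_J)\ge\lambda\Omega(\beta_J).
$$

So each $\beta_J$ is a local minimum. ∎

## References

[1] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88, 1988.

[2] P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 2018.

[3] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 2011.

[4] G. Berck. Convexity of $L_p$-intersection bodies. *Adv. Math.* 222, 2009.

[5] K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. *NIPS*, 2015.

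[6] S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields* 147, 2010.

[7] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9, 2015.

[8] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

[9] H. Busemann. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci. USA* 35, 1949.

[10] G. V. Cohen Freue, D. Kepplinger, M. Salibián-Barrera and E. Smucler. Robust elastic net estimators for variable selection and identification of proteomic biomarkers. *Ann. Appl. Stat.* 13, 2019.

[11] D. Cordero-Erausquin, M. Fradelizi, G. Paouris and P. Pivovarov. Volume of the polar of random sets and shadow systems. *Math. Ann.* 362, 2015.

[12] C. Croux, P. J. Rousseeuw and O. Hössjer. Generalized S-estimators. *J. Amer. Statist. Assoc.* 89, 1994.

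[13] A. S. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288, 2019.

[14] S. Das, S. Chatterjee and J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497, 2026.

[15] A. Elsener and S. van de Geer. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733, 2018.

[16] C. Gao. Robust regression via multivariate regression depth. *Bernoulli* 26, 2020.

[17] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

[18] C. M. Lagoa, X. Li and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.* 15, 2005.

[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

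[20] P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45, 2017.

[21] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 2015.

[22] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.

[23] M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* 37, 1991.

[24] S. Minsker, M. Ndaoud and L. Wang. Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808, 2022.

[25] G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 2011.

[26] P. J. Rousseeuw and V. J. Yohai. Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statistics 26. Springer, 1984.

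[27] M. Salibián-Barrera and V. J. Yohai. A fast algorithm for S-regression estimates. *J. Comput. Graph. Statist.* 15, 2006.

[28] B. Stucky and S. van de Geer. Sharp oracle inequalities for square root regularization. *J. Mach. Learn. Res.* 18, 2017.
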